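# Super-Resolution via ℓ¹-Analysis Minimization: Which Wavelet Frames Achieve It, and Why Bases Do Not

Claude

*Autonomous unpublished manuscript*

***Abstract*—Redundant wavelet frames are often observed to outperform bases in ℓ¹-regularized deconvolution, but the known error estimates do not separate the two. We prove an exponential separation. Among dyadic filter bank frames on the circle with piecewise Lipschitz generators, we characterize those for which ℓ¹-analysis minimization recovers step functions with generic real jump positions from finitely many Fourier coefficients. The criterion is that the primitives of the wavelets form, up to signs and scaling, a nonnegative partition of unity. Such frames recover step functions exactly, although these signals are not sparse, and they invert Gaussian blur with error $O(\delta^{1/4})$ at noise level $\delta$. Every other frame in the class converges at best logarithmically for almost all translates of any step function. The same lower bound holds for every Riesz basis and every synthesis frame in which smooth functions have summable expansions, whatever the regularization parameter. We also show that the successful frames, restricted to fine scales, have exactly the same minimizers as total variation regularization.**

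***Index Terms*—Inverse problems, ℓ¹-minimization, analysis prior, synthesis prior, wavelet frames, super-resolution, total variation, convergence rates.**

## I. Introduction

Deconvolution asks for a signal $u_\star\in\mathcal U$, given data $v_\delta\in\mathcal V$ with

$$\|\mathbf Ku_\star-v_\delta\|\le\delta. \tag{I.1}$$

In this paper $\mathcal U$ is the space of real mean-zero functions in $L^2(\mathbb T)$, where $\mathbb T=\mathbb R/\mathbb Z$, and $\mathbf K$ is a bounded linear operator into a Hilbert space $\mathcal V$. We have two operators in mind. The ideal low-pass filter $\mathbf P_N$ keeps the frequencies $|n|\le N$. The Gaussian blur $\mathbf K_\sigma$ multiplies the $n$th Fourier coefficient by $e^{-\sigma n^2}$.

### A. Regularization Methods

For a convex penalty $\mathcal R$ we study constrained regularization

$$\text{minimize } \mathcal R(u)\quad\text{such that}\quad\|\mathbf Ku-v_\delta\|\le\delta, \tag{I.2}$$

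Tikhonov regularization

$$\text{minimize } \|\mathbf Ku-v_\delta\|^2+\alpha\mathcal R(u), \tag{I.3}$$

and the noise-free low-pass problem

$$\text{minimize } \mathcal R(u)\quad\text{such that}\quad\mathbf P_Nu=\mathbf P_Nu_\star. \tag{I.4}$$

### B. Analysis vs Synthesis Prior

A frame $\mathcal D=\{\phi_\omega\}$ defines an analysis penalty and a synthesis penalty,

$$\mathrm R(u)=\sum_\omega|\langle\phi_\omega,u\rangle|,\qquad \mathrm S(u)=\inf\Big\{\|\xi\|_1: u=\sum_\omega\xi_\omega\phi_\omega\Big\}. \tag{I.5}$$

The analysis penalty of a Riesz basis is the synthesis penalty of the dual basis. For redundant frames the two priors differ [3].

Haltmeier [1] extended the linear error estimates of [2] from orthonormal bases to the analysis penalty of any frame, for signals with finitely many nonzero coefficients. Two expectations motivate that work. One is that redundant frames reconstruct better than bases. The other is that the analysis prior suits ill-posed problems better than the synthesis prior. Since the estimates in [1] have the same form as in the basis case, they confirm neither.

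We test both expectations on step functions, the standard model of edges. A jump at a generic position produces wavelet coefficients at infinitely many scales, so these signals lie outside the sparse theory.

### C. Main Results

We say that a wavelet frame has the *partition property* if, on every scale, the primitives of its elements form a nonnegative partition of unity up to signs and scaling (Definition II.2). We prove the following.

1) With the partition property, a step function is the unique solution of (I.4) once $N\ge C/\Delta$. Here $\Delta$ is the minimal distance of its jumps, with a modification for discontinuous wavelets. For Gaussian blur the error is $O(\delta^{1/4})$ (Theorem III.4).

2) Without the partition property, a step function with a generic jump is not recovered for any $N$. For Gaussian blur the worst-case error is at least $(\log1/\delta)^{-\gamma}$ for some $\gamma$ (Theorem IV.2).

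3) The same failure occurs for all Riesz bases and all synthesis frames, wavelet or not, in which smooth functions have summable expansions (Theorem IV.3).

4) With the partition property, and with sufficiently many coarse scales left unpenalized, (I.3) has the same minimizers as total variation regularization, for every $\mathbf K$ (Theorem III.3).

Accuracy $\epsilon$ is thus reached at noise level $\delta\sim\epsilon^4$ in the first case, while the second and third cases require $\delta\le\exp(-\epsilon^{-1/\gamma})$. The criterion is neither redundancy nor tightness. For example, the Haar system oversampled by a factor $M$ succeeds if and only if $M$ is even.

### D. Relations to Prior Work

The guarantees for ℓ¹-analysis minimization in [1], [4], [5], [6] concern sparse signals or finite dimensions. Genzel, Kutyniok and März [7] bound the number of random measurements needed in finite dimensions. They also observe numerically that a redundant Haar frame can beat the Haar basis, and that the number of jumps is a useful measure of complexity. Rates for non-sparse signals in bases are studied in [8], [9]. We know of no earlier result that gives exact off-the-grid recovery with a fixed countable frame, or that separates one frame from all bases in this way.

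Exact and stable off-the-grid recovery by *total variation* is due to Candès and Fernandez-Granda [10], [11]; see also [12]. We use their method of interpolating with a localized kernel and its derivative in Lemma III.6.

Several links between wavelet frames and total variation are known. Steidl et al. [13] relate single-scale Haar shrinkage to total variation diffusion. Vaiter et al. [5] note that the shift-invariant Haar penalty is a sum of total variations of filtered signals. Cai, Dong, Osher and Shen [14] obtain variational models as limits of spline frame models under grid refinement. Garrigós, Seeger and Ullrich [15] characterize Besov and Sobolev spaces by the twice oversampled Haar system. Neither a limit nor a norm equivalence preserves exact minimizers. Our main tool, Proposition III.2, is a comparison with constant exactly one.

The passage from a variational inequality to error estimates is standard [16]. Theorem IV.3 quantifies the fact, used in [1], [2], that a square-summable subgradient of the ℓ¹-norm forces finite support. Theorem IV.2 uses a rescaling argument familiar from Takagi-type functions [17].

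## II. Notation and Preliminaries

We write $\|\cdot\|$ for Hilbert space norms, $|x-y|$ for the distance on $\mathbb T$, and $\mathcal T_N$ for the real trigonometric polynomials of degree at most $N$. The Hölder seminorm $[f]=\sup|f(x)-f(y)|/|x-y|^{1/2}$ satisfies

$$[f]\le\|f'\|,\qquad [f]\le(2\|f\|_\infty\|f'\|_\infty)^{1/2}. \tag{II.1}$$

For $u\in\mathcal U$ and $f\in H^1(\mathbb T)$ we put $\langle Du,f\rangle=-\langle u,f'\rangle$. The total variation $\mathrm{TV}(u)$ is the supremum of $\langle Du,f\rangle$ over smooth $f$ with $\|f\|_\infty\le1$.

A *step function* is a nonzero $u_\star\in\mathcal U$ with $\langle Du_\star,f\rangle=\sum_ia_if(x_i)$, where $X=\{x_i\}$ is finite and $a_i\ne0$. We denote the minimal distance between its jumps by $\Delta_0$.

If $\mathcal R$ is convex and positively homogeneous, then $\eta\in\partial\mathcal R(u)$ means that

$$\langle\eta,\cdot\rangle\le\mathcal R\ \text{ on }\mathcal U,\qquad\langle\eta,u\rangle=\mathcal R(u). \tag{II.2}$$

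Every minimizer $u$ of (I.3) has the subgradient $2\mathbf K^T(v_\delta-\mathbf Ku)/\alpha$.

### A. Wavelet Frames

Given generators $\psi^1,\dots,\psi^L\colon\mathbb R\to\mathbb R$, let

$$\phi_\omega(x)=2^{j/2}\sum_{n\in\mathbb Z}\psi^\ell(2^j(x+n)-k),\qquad\omega=(j,k,\ell),\quad j\ge0,\quad0\le k<2^j.$$

We write $|\omega|=j$ and $x_\omega=k2^{-j}$. The following assumption is in force whenever we speak of a wavelet frame.

**Assumption II.1.**

1) *Each $\psi^\ell$ is compactly supported and piecewise Lipschitz with finitely many pieces.*
2) *Each $\psi^\ell$ satisfies $\sum_{k\in\mathbb Z}\psi^\ell(x-k/2)=0$ almost everywhere.*
3) *$\mathcal D=\{\phi_\omega\}$ is a frame of $\mathcal U$, with bounds $b_0\le b_1$ and analysis operator $\mathbf\Phi^T$.*

Item 2 holds for every finite sum $\sum_kh_k\varphi(2x-k)$ with $\sum_kh_k=0$ and $\varphi$ compactly supported, and for its translates. It therefore covers wavelets produced by finite high-pass filters, with any oversampling.

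The primitives $\theta^\ell(x)=\int_x^\infty\psi^\ell$ are Lipschitz and compactly supported. Put

$$\theta_\omega(x)=\sum_{n\in\mathbb Z}\theta^\ell(2^j(x+n)-k),\qquad w=2^{-1/2},\qquad W_J=\sum_{j\ge J}w^j.$$

Then $\langle\phi_\omega,u\rangle=w^{|\omega|}\langle Du,\theta_\omega\rangle$. Hence $\mathrm R=\mathrm R_0$, where

$$\mathrm R_J(u)=\sum_{j\ge J}w^jM_j(u),\qquad M_j(u)=\sum_{|\omega|=j}|\langle Du,\theta_\omega\rangle|.$$

Since $\mathrm R$ is weakly lower semicontinuous and $\mathrm R(u)\ge\sqrt{b_0}\|u\|$, problems (I.2)–(I.4) have minimizers when $\mathrm R(u_\star)<\infty$.

### B. The Partition Property

**Definition II.2.** The frame $\mathcal D$ has the *partition property* if no $\theta^\ell$ changes sign and

$$g(x)=\sum_{\ell=1}^L\sum_{k\in\mathbb Z}|\theta^\ell(x-k)|$$

is constant.

In this case we always normalize so that $\theta^\ell\ge0$ and $g=1$, which changes $\mathrm R$ only by a constant factor. Then $\{\theta_\omega:|\omega|=j\}$ is a partition of unity on $\mathbb T$ for each $j$, and $M_j\le\mathrm{TV}$.

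With or without this property, we fix $A\ge1$ such that $\operatorname{supp}\theta^\ell\subset(-A,A)$, $g\le A$, and $\sum_{\ell,k}|\psi^\ell(\cdot-k)|\le A$. This gives

$$M_j(u)\le A\min\{\mathrm{TV}(u),\,2^j\|u\|_{L^1}\}. \tag{II.3}$$

Summation over $j$ yields $\mathrm R(u)\le C(\mathrm{TV}(u)\|u\|_{L^1})^{1/2}$. By scaling,

$$\mathrm{TV}(\phi_\omega)\|\phi_\omega\|_{L^1}\le C,\qquad\text{and so}\qquad\mathrm R(\phi_\omega)\le C. \tag{II.4}$$

Thus the Gram matrix $\mathbf\Phi^T\mathbf\Phi$ is bounded on $\ell^1$. By Schur's test, the upper frame bound already follows from Items 1 and 2.

**Example II.3.** Let $H$ be the Haar wavelet, and take the generators $H(\cdot-r/M)$ for $0\le r<M$. The system contains the Haar basis and is therefore a frame. Here

$$g(x)=\sum_{r=0}^{M-1}\operatorname{dist}(x-r/M,\mathbb Z).$$

The nonzero frequencies of $\operatorname{dist}(\cdot,\mathbb Z)$ are exactly the odd integers, and the sum retains the multiples of $M$. So the partition property holds if and only if $M$ is even. For odd $M$ the frame is tight, being a union of $M$ shifted Haar bases.

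**Example II.4.** Let $N_3$ be the quadratic cardinal B-spline. The two piecewise linear framelets of Ron and Shen [18] generate a tight frame. Up to sign, their primitives are

$$\theta^1(x)=\tfrac{\sqrt2}4\big(N_3(2x)+N_3(2x-1)\big),\qquad\theta^2(x)=\tfrac14\big(N_3(2x)-N_3(2x-1)\big).$$

The partition property fails because $\theta^2$ changes sign. The rotated generators $(\psi^1\pm\psi^2)/\sqrt2$ are continuous and have the same frame operator. They do have the partition property, since $|\theta^2|\le\theta^1$ and $\sum_k\theta^1(\cdot-k)$ is constant.

## III. ℓ¹-Analysis Regularization with the Partition Property

In this section $\mathcal D$ has the partition property. The letters $c$ and $C$ denote positive constants that depend only on $\mathcal D$ and may change from line to line.

### A. Comparison with Total Variation

For continuous $f$ let $Q_jf=\sum_{|\omega|=j}f(x_\omega)\theta_\omega$. The value $Q_jf(x)$ is a convex combination of values $f(y)$ with $|y-x|\le A2^{-j}$. Since $\sum_{|\omega|=j}\theta_\omega'=0$, we have almost everywhere

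$$|(Q_jf)'(x)|\le A2^j\sup_{|y-x|\le A2^{-j}}|f(y)-f(x)|. \tag{III.1}$$

In particular $\|(Q_jf)'\|_\infty\le A^2\|f'\|_\infty$. Moreover,

$$\langle Du,Q_jf\rangle\le\|f\|_\infty M_j(u). \tag{III.2}$$

We first show that a finite penalty forces some smoothness. Define the seminorms

$$\Lambda_j(u)=\sup\{\langle Du,f\rangle:\|f\|_\infty\le1,\ \|f'\|_\infty\le2^j\}.$$

**Lemma III.1.** *If $\mathrm R(u)<\infty$, then $w^j\Lambda_j(u)\le C\,\mathrm R_j(u)$ for all $j$. In particular, $w^j\Lambda_j(u)\to0$.*

*Proof:* We have $\Lambda_j(u)\le\min\{\mathrm{TV}(u),2^j\|u\|_{L^1}\}$, so (II.4) gives $\Lambda_j(\phi_\omega)\le C2^{j/2}$ for every $\omega$. For $m\ge1$, write

$$u=\mathbf\Phi\xi_m+(\mathbf I-\mathbf\Phi\mathbf\Phi^T/b_1)^mu,\qquad\xi_m=\frac1{b_1}\sum_{i=0}^{m-1}(\mathbf I-\mathbf\Phi^T\mathbf\Phi/b_1)^i\mathbf\Phi^Tu.$$

The Gram matrix is bounded on $\ell^1$, so $\|\xi_m\|_1\le C^m\mathrm R(u)$. Therefore

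$$\Lambda_j(u)\le C^{m+1}2^{j/2}\mathrm R(u)+(1-b_0/b_1)^m2^j\|u\|.$$

Taking $m=\lceil cj\rceil$ with $c$ small shows that $\Lambda_j(u)=O(2^{\beta j})$, where $\beta\in(1/2,1)$ depends only on $\mathcal D$.

Now fix $n$ so large that $t:=2A^22^{-n}<2^{-\beta n}$. If $f$ is admissible for $\Lambda_j$, then $f-Q_{j+n}f$ is bounded by $t$ and its derivative is bounded by $t2^{j+n}$. With (III.2) this gives

$$\Lambda_j(u)\le M_{j+n}(u)+t\Lambda_{j+n}(u).$$

We iterate this inequality. The remainder $t^m\Lambda_{j+mn}(u)$ tends to zero, and $t\le w^n$. Hence

$$w^j\Lambda_j(u)\le\sum_{m\ge1}w^{j+(m-1)n}M_{j+mn}(u)\le w^{-n}\mathrm R_j(u).\qquad■$$

We know that $\mathrm R_J\le W_J\mathrm{TV}$. The next result reverses this inequality without any loss in the constant, provided the total variation is tested only against functions of small Hölder seminorm.

**Proposition III.2.** *There is $\varepsilon\in(0,1)$, depending only on $\mathcal D$, with the following property. If $J\ge0$ and $f\in H^1(\mathbb T)$ satisfies $\|f\|_\infty\le W_J$ and $[f]\le\varepsilon$, then*

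$$\langle Du,f\rangle\le\mathrm R_J(u)\qquad\text{for all }u\in\mathcal U.$$

*Proof:* We may assume that $\mathrm R(u)<\infty$ and, after mollification, that $f$ is Lipschitz. Fix $n$ with $4A^4w^n\le1-w^n$, and put $\varepsilon=w^n/\sqrt{8A}$ and $j_m=J+mn$.

We construct functions $f_0,f_1,\dots$ such that the remainders $r_m=f-\sum_{l<m}f_l$ satisfy $\|r_m\|_\infty\le W_{j_m}$, and

$$\|f_m'\|_\infty\le A^32^{j_m}W_{j_m+n},\qquad\langle Du,f_m\rangle\le\sum_{i=j_m}^{j_m+n-1}w^iM_i(u). \tag{III.3}$$

The bound on $r_0=f$ holds by hypothesis. Suppose that $f_0,\dots,f_{m-1}$ have been found, and write $j=j_m$. Since $2w=1/w$,

$$\sum_{l<m}\|f_l'\|_\infty\le A^32^jW_{j+n}\frac{w^n}{1-w^n}\le\frac{2^jW_{j+n}}{4A}. \tag{III.4}$$

For $|x-y|\le2A2^{-j}$ it follows that

$$|r_m(x)-r_m(y)|\le\varepsilon\sqrt{2A}\,w^j+\tfrac12W_{j+n}\le W_{j+n}. \tag{III.5}$$

Let $T=W_j-W_{j+n}$, and let $\bar r$ be $r_m$ truncated to the range $[-T,T]$. For the same $x,y$ we claim that

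$$|r_m(x)-\bar r(y)|\le W_{j+n}. \tag{III.6}$$

If $|r_m(y)|\le T$, this is (III.5). If $r_m(y)>T$, then $r_m(x)-T$ lies between $r_m(x)-r_m(y)\ge-W_{j+n}$ and $W_j-T=W_{j+n}$. The remaining case is symmetric.

Define

$$f_m=\sum_{i=j}^{j+n-1}\frac{w^i}{T}\,Q_iQ_j\bar r.$$

The weights $w^i/T$ sum to one. So $f_m(x)$ is a convex combination of values $\bar r(y)$ with $|x-y|\le2A2^{-j}$, and (III.6) gives $\|r_{m+1}\|_\infty\le W_{j+n}$. Truncation preserves (III.5), so (III.1) gives the first bound in (III.3). The second follows from (III.2) and $\|Q_j\bar r\|_\infty\le T$. This completes the construction.

By (III.4), we have $\|r_m'\|_\infty\le2^{j_m}W_{j_m}$ for large $m$. Hence

$$\langle Du,f\rangle\le\mathrm R_J(u)+\langle Du,r_m\rangle\le\mathrm R_J(u)+W_{j_m}\Lambda_{j_m}(u).$$

The last term tends to zero by Lemma III.1. ■

A first consequence is an exact equivalence at a finite scale.

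**Theorem III.3.** *Let $\mathbf K\colon\mathcal U\to\mathcal V$ be bounded, $v\in\mathcal V$ and $\alpha>0$. If $J$ is so large that $4W_J\|\mathbf K\|\|v\|\le\varepsilon\alpha$, then the functionals*

$$\|\mathbf Ku-v\|^2+\alpha\,\mathrm{TV}(u)\qquad\text{and}\qquad\|\mathbf Ku-v\|^2+\frac{\alpha}{W_J}\sum_{|\omega|\ge J}|\langle\phi_\omega,u\rangle|$$

*have the same minimizers in $\mathcal U$.*

*Proof:* Let $u_0$ minimize the first functional, and put $\eta=2\mathbf K^T(v-\mathbf Ku_0)/\alpha\in\partial\mathrm{TV}(u_0)$. Comparison with $u=0$ gives $\|v-\mathbf Ku_0\|\le\|v\|$, so $W_J\|\eta\|\le\varepsilon/2$.

By (II.2), the integral of $\eta$ over any arc has modulus at most $2$. Hence $\eta=-q'$ for some $q$ with $\|q\|_\infty\le1$. By (II.1), $[W_Jq]\le\varepsilon/2$. Proposition III.2 now gives

$$\langle\eta,u\rangle\le\mathrm R_J(u)/W_J\le\mathrm{TV}(u)\qquad(u\in\mathcal U),$$

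with equality throughout at $u_0$. The point $u_0$ also minimizes $\|\mathbf Ku-v\|^2+\alpha\langle\eta,u\rangle$. So all three functionals have the same minimal value, and every minimizer of the first functional in the theorem minimizes the second.

Conversely, a minimizer $u$ of the second satisfies $\mathrm R_J(u)/W_J=\langle\eta,u\rangle$. Let $f$ be smooth with $\|f\|_\infty\le1$. For small $t>0$, Proposition III.2 applies to $W_J((1-t)q+tf)$ and yields $\langle Du,f\rangle\le\langle\eta,u\rangle$. Thus $\mathrm{TV}(u)=\mathrm R_J(u)/W_J$, and $u$ minimizes the first functional. ■

### B. Main Error Estimates

We return to the full, unweighted penalty $\mathrm R$. It is not covered by Theorem III.3, and its coarse scales couple different jumps.

For a step function $u_\star$, let $Z$ be the finite set of discontinuities of those $\phi_\omega$ with $2^{|\omega|}<8A/\Delta_0$. Put

$$\Delta=\min\{\Delta_0,\operatorname{dist}(X,Z)\}.$$

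For continuous generators, $Z$ is empty and $\Delta=\Delta_0$. For the Haar frames of Example II.3, $\Delta>0$ whenever the jump positions are irrational.

**Theorem III.4.** *Let $\mathcal D$ have the partition property. There are constants $C_0,C_1,C$, depending only on $\mathcal D$, such that the following hold for every step function $u_\star$ with $\Delta>0$ and every integer $N\ge C_0/\Delta$. Write $V=\mathrm{TV}(u_\star)$.*

1) *For every $u\in\mathcal U$, the quantity $E=\mathrm R(u)-\mathrm R(u_\star)+C_1\sqrt N\,\|\mathbf P_N(u-u_\star)\|$ is nonnegative, and*

$$\|u-u_\star\|\le C\big((V/\sqrt N)^{3/4}E^{1/4}+E\big). \tag{III.7}$$

2) *The signal $u_\star$ is the unique solution of (I.4) with $\mathcal R=\mathrm R$.*

3) *Suppose that (I.1) holds and that $\|\mathbf P_Nu\|\le B\|\mathbf Ku\|$ on $\mathcal U$. Then every minimizer $u$ of (I.2), and of (I.3) with $\alpha=\delta/(B\sqrt N)$, satisfies*

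$$\|u-u_\star\|\le C\big(V^{3/4}(B\delta/N)^{1/4}+\sqrt N\,B\delta\big). \tag{III.8}$$

*Every choice of $\alpha$ proportional to $\delta$ gives the rate $O(\delta^{1/4})$.*

The hypothesis on $\mathbf K$ holds for any convolution whose symbol has no zero in $0<|n|\le N$. For $\mathbf K_\sigma$ one can take $B=e^{\sigma N^2}$.

**Remark III.5.**

(a) The order $1/\Delta_0$ for $N$ cannot be lowered. A square wave with jump distance $\Delta_0$ is annihilated by $\mathbf P_N$ when $N<1/(2\Delta_0)$.

(b) The exponent $1/4$ in (III.7) cannot be raised. Split the jump at $x_1$ into two equal jumps at $x_1\pm t$. Then $\|u-u_\star\|$ is of order $t^{1/2}$. The low frequencies and the coarse coefficients change by $O(t^2)$, and the fine sums $M_j$ do not increase, so $E=O(t^2)$.

(c) By Lemma III.1, the only signal with finitely many nonzero analysis coefficients is $u=0$. So the sparsity assumption of [1] excludes every nonzero signal for these frames.

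### C. Proof of Theorem III.4

Let $s_i=\operatorname{sign}a_i$, and let $I_i$ be the arc of points for which $x_i$ is a nearest jump. Put

$$d(x)=\min\{1,N^2\operatorname{dist}(x,X)^2\},\qquad\kappa(x)=\Big(\frac{\sin\pi Nx}{N\sin\pi x}\Big)^2.$$

The normalized Fejér kernel $\kappa\in\mathcal T_N$ has $\kappa(0)=1$, $\kappa'(0)=0$ and $\kappa''(0)=-\frac{2\pi^2}3(N^2-1)$. For $N\ge2$, $|x|\le1/2$ and $r=0,1,2$, it satisfies

$$0\le\kappa(x)\le1-c\min\{1,N^2x^2\},\qquad|\kappa^{(r)}(x)|\le CN^r(1+N|x|)^{-2}. \tag{III.9}$$

Since the jumps are $\Delta$-separated, it follows that

$$\sum_{l\ne i}|\kappa^{(r)}(x-x_l)|\le CN^r(N\Delta)^{-2}\qquad(x\in I_i). \tag{III.10}$$

**Lemma III.6.** *Let $C_0$ be large enough. If $|y_i|\le t$ and $|y_i'|\le Nt$, then there is $z\in\mathcal T_N$ with $z(x_i)=y_i$, $z'(x_i)=y_i'$ and $\|z^{(r)}\|_\infty\le CN^rt$ for $r=0,1,2$.*

*Proof:* Following [10], put $z=\sum_i\big(\xi_i\kappa(\cdot-x_i)+\xi_i'\kappa'(\cdot-x_i)/N\big)$. The linear system $z(x_i)=y_i$, $z'(x_i)/N=y_i'/N$ has diagonal entries $1$ and $\kappa''(0)/N^2$, both of modulus at least one. By (III.10), its off-diagonal absolute row sums are $O(C_0^{-2})$. So it has a solution with $|\xi_i|,|\xi_i'|\le2t$. Then $\|z\|_\infty\le Ct$, and Bernstein's inequality bounds the derivatives. ■

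Next we construct a family of band-limited dual certificates. Each splits into a coarse part, which carries the prescribed signs, and a part to which Proposition III.2 applies with room to spare.

**Lemma III.7.** *Let $J$ be the least integer with $W:=W_J\le\varepsilon/(8\sqrt N)$, so that $W\ge c/\sqrt N$. If $C_0$ is large enough, there are a Lipschitz function $q_0$ and $p,q\in\mathcal T_N$ with the following properties.*

1) *$\langle Du,q_0\rangle\le\sum_{j<J}w^jM_j(u)$ for all $u\in\mathcal U$.*
2) *$\langle Du_\star,q\rangle=\mathrm R(u_\star)$, $\|q'\|_\infty\le C\sqrt N$ and $\|p\|_\infty\le2$.*
3) *For $0\le\mu\le1/2$, the function $f_\mu=q-q_0-\mu Wp$ satisfies*

$$|f_\mu|\le W\big(1-c(\mu+d)\big),\qquad[f_\mu]\le\varepsilon/2.$$

*Proof: The coarse part.* Let $J_0$ be the least integer with $2^{J_0}\ge8A/\Delta_0$. Since $2^J\ge cN$, we have $J\ge J_0$ for large $C_0$. Choose $\chi$ with $\|\chi\|_\infty\le1$, $\|\chi'\|_\infty\le4/\Delta_0$, and $\chi(x)=s_i$ for $|x-x_i|\le\Delta_0/4$.

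For $j\ge J_0$ we have $Q_j\chi(x)=s_i$ when $|x-x_i|\le\Delta_0/8$. Consequently

$$V=\langle Du_\star,Q_j\chi\rangle\le M_j(u_\star)\le V\qquad(j\ge J_0). \tag{III.11}$$

Define

$$q_0=\sum_{|\omega|<J_0}w^{|\omega|}\operatorname{sign}(\langle\phi_\omega,u_\star\rangle)\,\theta_\omega+\sum_{J_0\le j<J}w^jQ_j\chi.$$

Item 1 follows from (III.2), and by (III.11) it holds with equality at $u_\star$. Furthermore,

$$\|q_0'\|_\infty\le\sum_{j<J_0}A2^{j/2}+4A^2W_{J_0}/\Delta_0\le C\Delta^{-1/2}.$$

On the arc $|x-x_i|\le\Delta/8$, the second sum in $q_0$ is constant and the $\phi_\omega$ with $|\omega|<J_0$ are continuous. There $q_0'$ is Lipschitz with constant at most $C2^{3J_0/2}\le C\Delta^{-3/2}$.

*The polynomials.* Let $\tilde q\in\mathcal T_N$ be the convolution of $q_0$ with a Jackson kernel. The inequalities of Jackson and Bernstein give

$$\|\tilde q-q_0\|_\infty\le CN^{-1}\Delta^{-1/2},\qquad\|\tilde q'\|_\infty\le C\Delta^{-1/2},\qquad\|\tilde q''\|_\infty\le CN\Delta^{-1/2}.$$

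Put

$$p=\sum_is_i\kappa(\cdot-x_i),\qquad\rho_i=p-s_i\kappa(\cdot-x_i),\qquad e_i=\tilde q-q_0+W\rho_i.$$

Let $\tau=C(N\Delta)^{-1/2}$ with $C$ large enough. The preceding bounds, (III.10) and $W\ge c/\sqrt N$ show that

$$|\rho_i^{(r)}|\le\tau N^r,\qquad|e_i^{(r)}|\le\tau WN^r.$$

These estimates hold almost everywhere on $I_i$ for $r=0,1$, and on the arc $|x-x_i|\le1/N$ for $r=2$. On the latter arc $e_i'$ is Lipschitz. Increasing $C_0$ makes $\tau$ as small as we wish.

Let $z$ be the polynomial from Lemma III.6 with $z(x_i)=e_i(x_i)$ and $z'(x_i)=e_i'(x_i)$. Taylor's formula near $x_i$, and the uniform bounds elsewhere, give

$$|e_i-z|\le C\tau Wd,\qquad|e_i'-z'|\le C\tau WN\qquad\text{on }I_i.$$

Define $q=\tilde q+Wp-z$. On $I_i$ we then have

$$f_\mu=(1-\mu)Ws_i\kappa(\cdot-x_i)-\mu W\rho_i+(e_i-z). \tag{III.12}$$

*Verification.* Taking $\mu=0$ gives $(q-q_0)(x_i)=Ws_i$. Hence $\langle Du_\star,q-q_0\rangle=WV=\mathrm R_J(u_\star)$ by (III.11), and so $\langle Du_\star,q\rangle=\mathrm R(u_\star)$. The bounds on $p$ and $q'$ follow from the estimates above. This proves Item 2.

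From (III.9) and (III.12) we obtain

$$|f_\mu|\le W\big((1-\mu)(1-cd)+\mu\tau+C\tau d\big),\qquad|f_\mu'|\le(2\pi+C\tau)NW.$$

For small $\tau$, the first bound has the form claimed in Item 3 and the second is at most $8NW$. Then (II.1) gives $[f_\mu]\le4W\sqrt N\le\varepsilon/2$. ■

*Proof of Items 1 and 2.* Assume $\mathrm R(u)<\infty$ and put $e=u-u_\star$. Let $h$ be a trigonometric polynomial with $\mathbf P_Nh=0$ and $\|h'\|=1$. Then $[h]\le1$, and the Cauchy–Schwarz inequality gives $\|h\|_\infty\le N^{-1/2}$.

Use Lemma III.6 to choose $z\in\mathcal T_N$ with $z(x_i)=h(x_i)$ and $z'(x_i)=0$. Then $\|z\|_\infty\le C/\sqrt N$ and $\|z'\|_\infty\le C\sqrt N$, so $[h-z]\le C$. Since $h-z$ vanishes on $X$,

$$|h-z|\le C\min\{N^{-1/2},\operatorname{dist}(\cdot,X)^{1/2}\}\le CWd^{1/4}.$$

Let $0<\mu\le1/2$ and $\lambda=c\mu^{3/4}$ with $c$ small. Because $\mu^{3/4}d^{1/4}\le\mu+d$, the function $f_\mu+\lambda(h-z)$ satisfies both hypotheses of Proposition III.2. Adding Item 1 of Lemma III.7, we obtain

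$$\mathrm R(u)\ge\langle Du,\,q-\mu Wp+\lambda(h-z)\rangle.$$

Insert $u=u_\star+e$ and use $\langle Du_\star,h-z\rangle=0$. This gives

$$\mathrm R(u)\ge\mathrm R(u_\star)-2\mu WV+\langle De,q-\mu Wp-\lambda z\rangle+\lambda\langle De,h\rangle.$$

The polynomial $q-\mu Wp-\lambda z$ lies in $\mathcal T_N$, and its derivative is bounded by $C\sqrt N$. So the third term has modulus at most $C\sqrt N\|\mathbf P_Ne\|$. The supremum of $\langle De,h\rangle$ over all admissible $h$ is $\|e-\mathbf P_Ne\|$. For a suitable $C_1$ we conclude that

$$c\mu^{3/4}\|e\|\le E+2\mu WV\qquad(0<\mu\le1/2).$$

Letting $\mu\to0$ shows that $E\ge0$. If $E=0$, dividing by $\mu^{3/4}$ first shows that $e=0$. If $E>0$, the choice $\mu=\min\{1/2,E/(WV)\}$ gives (III.7).

A solution of (I.4) has $E\le0$ and therefore equals $u_\star$.

*Proof of Item 3.* Put $B'=C_1B\sqrt N$. A minimizer of (I.2) has $\mathrm R(u)\le\mathrm R(u_\star)$ and $\|\mathbf Ke\|\le2\delta$, so $E\le2B'\delta$.

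For a minimizer of (I.3) with residual $r=\|\mathbf Ku-v_\delta\|$, comparison with $u_\star$ gives

$$E\le\frac{\delta^2-r^2}\alpha+B'(r+\delta)\le\frac{(\delta+\alpha B'/2)^2}\alpha.$$

Inserting these bounds into (III.7) completes the proof. ■

## IV. Lower Bounds for Other Frames, Bases and Synthesis Priors

In this section constants may depend on $u_\star$ as well as on the dictionary.

### A. Main Lower Bounds

**Definition IV.1.** A penalty $\mathcal R$ is *slow at $u_\star$* if there is $\gamma>0$ such that the following hold.

1) For all large $N$, every minimizer $u$ of (I.4) satisfies $\|u-u_\star\|\ge N^{-\gamma}$.
2) Let $\sigma>0$ and $\mathbf K=\mathbf K_\sigma$. For all small $\delta$ there are data $v_\delta$ obeying (I.1) such that every minimizer $u$ of (I.2), and of (I.3) with any $\alpha>0$, satisfies $\|u-u_\star\|\ge(\log1/\delta)^{-\gamma}$.

The data in Item 2 do not depend on $\alpha$, so no parameter choice rule avoids the bound.

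Recall that $x$ is *normal in base 2* if $(2^jx)_{j\ge0}$ is equidistributed modulo one. Almost every $x$ is normal.

**Theorem IV.2.** *Let $\mathcal D$ satisfy Assumption II.1 and lack the partition property. Then $\mathrm R$ is slow at every step function that has a jump at a number normal in base 2.*

**Theorem IV.3.** *Let $\{\zeta_\nu\}$ be any countable family in $\mathcal U$ with $\sum_\nu|\langle\zeta_\nu,u\rangle|^2\le b\|u\|^2$ for all $u$. Suppose that its synthesis penalty $\mathrm S$ is finite on $C^\infty(\mathbb T)\cap\mathcal U$. Then, for every step function $u_\star$, the penalty $\mathrm S$ is slow at $u_\star(\cdot-x)$ for almost every $x$.*

Theorem IV.3 covers ℓ¹-penalties in Riesz bases, also with weights bounded away from zero, whenever they are finite on smooth functions. It also applies to the frames in Examples II.3 and II.4. One and the same frame can therefore succeed as an analysis prior and fail as a synthesis prior.

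**Corollary IV.4.** *Under Assumption II.1, the following are equivalent for $\mathcal R=\mathrm R$.*

1) *$\mathcal D$ has the partition property.*
2) *For every step function, all but finitely many translates are the unique solution of their problem (I.4) for some $N$.*
3) *For some step function, the translates that solve their problem (I.4) for some $N$ form a set of positive measure.*
4) *For some step function and some $\sigma>0$, the translates for which (I.2) with $\mathbf K_\sigma$ has worst-case error $O(\delta^s)$, for some $s>0$, form a set of positive measure.*

*Proof:* The set $Z$ is finite and does not change under translation of $u_\star$. So Item 1 implies the other three by Theorem III.4. A signal that solves (I.4) for one $N$ does so for all larger $N$. Hence Theorem IV.2 shows that each of the other items implies Item 1. ■

### B. Reduction to Nearly Band-Limited Subgradients

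Both penalties satisfy, for some $m\ge1$,

$$\mathcal R(p)\le Cn^m\|p\|\qquad(p\in\mathcal T_n\cap\mathcal U). \tag{IV.1}$$

For $\mathrm R$ this holds with $m=1$ by (II.3).

For $\mathrm S$, note that the unit ball of $\ell^1$ is weakly compact in $\ell^2$. So the infimum in (I.5) is attained when it is finite, and the set $\{\mathrm S\le1\}$ is closed. Its intersection with the Fréchet space $C^\infty\cap\mathcal U$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighborhood of zero. Thus $\mathrm S(u)\le C\|u^{(m)}\|$ for some $m$, which gives (IV.1).

For any subgradient $\eta$, (II.2) yields $\|\mathbf P_n\eta\|^2\le\mathcal R(\mathbf P_n\eta)$. Therefore

$$\|\mathbf P_n\eta\|\le Cn^m. \tag{IV.2}$$

**Lemma IV.5.** *Let $\mathcal R\in\{\mathrm R,\mathrm S\}$, let $u_\star$ be a step function, and let $\gamma\ge1$. Suppose that for all large $n$,*

$$\eta\in\partial\mathcal R(u)\ \text{ and }\ \|\eta-\mathbf P_n\eta\|\le1/n\quad\Longrightarrow\quad\|u-u_\star\|\ge n^{-\gamma}. \tag{IV.3}$$

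*Then $\mathcal R$ is slow at $u_\star$.*

*Proof:* The function $p\mapsto\inf\{\mathcal R(u):\mathbf P_Nu=p\}$ is finite and convex on $\mathcal T_N\cap\mathcal U$. So it has a subgradient $\eta\in\mathcal T_N\cap\mathcal U$ at $\mathbf P_Nu_\star$. This $\eta$ lies in $\partial\mathcal R(u)$ for every minimizer $u$ of (I.4), and (IV.3) gives Item 1 of Definition IV.1.

For Item 2, let $N$ be the least positive integer with $e^{-\sigma N^2}\|u_\star\|\le\delta$. Put $v_\delta=\mathbf K_\sigma\mathbf P_Nu_\star$. Then (I.1) holds, and $N=O(\sqrt{\log1/\delta})$. Let $u$ minimize (I.3).

Suppose first that $\alpha\ge e^{-9\sigma N^2}$. The residual is at most $\|v_\delta\|\le\|u_\star\|$. So for large $N$ the subgradient $\eta=2\mathbf K_\sigma(v_\delta-\mathbf K_\sigma u)/\alpha$ satisfies

$$\|\eta-\mathbf P_{4N}\eta\|\le2e^{-7\sigma N^2}\|u_\star\|\le1/(4N).$$

Hence $\|u-u_\star\|\ge(4N)^{-\gamma}$.

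Suppose next that $\alpha<e^{-9\sigma N^2}$. Comparison with $\mathbf P_Nu_\star$ gives $\|\mathbf K_\sigma(u-\mathbf P_Nu_\star)\|^2\le C\alpha N^m$, and therefore

$$\|\mathbf P_{2N}u-\mathbf P_Nu_\star\|\le CN^{m/2}e^{-\sigma N^2/2}.$$

The Fourier coefficients of $u_\star$ are $(2\pi\mathrm in)^{-1}\sum_ia_ie^{-2\pi\mathrm inx_i}$. The mean square of the exponential sum over $N<n\le2N$ tends to $\sum_ia_i^2$. So $\|\mathbf P_{2N}u_\star-\mathbf P_Nu_\star\|\ge cN^{-1/2}$, and hence $\|u-u_\star\|\ge cN^{-1/2}$ for large $N$.

In both cases the error exceeds $(\log1/\delta)^{-\gamma}$ for small $\delta$. Finally, $\mathbf P_Nu_\star$ is strictly feasible for (I.2) and has finite penalty, so a Lagrange multiplier exists. A minimizer of (I.2) is therefore either zero or a minimizer of (I.3) for some $\alpha>0$. ■

### C. Proof of Theorem IV.2

Let $u_\star$ have a jump of height $a$ at a normal number $x$. For $|y-x|<\Delta_0/2$, let $u_y\in\mathcal U$ be obtained by moving half of this jump to $y$. Then

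$$\|u_y-u_\star\|_{L^1}\le C|x-y|,\qquad\|u_y-u_\star\|\le C|x-y|^{1/2}. \tag{IV.4}$$

**Lemma IV.6.** *There are an open interval $O\ne\emptyset$, a real number $t$ and $c>0$ such that, for all large $j$ with $2^jx\in O+\mathbb Z$,*

$$\mathrm R(u_y)\le\mathrm R(u_\star)-cw^j\qquad\text{for }y=x+t2^{-j}.$$

*Proof:* Consider the continuous periodic function $F(s)=\sum_{j\ge0}w^jg(2^js)$. Fix $J_1$ with $2^{J_1}\ge8A/\Delta_0$. If $|\omega|\ge J_1$, the translates in the definition of $\theta_\omega$ have disjoint supports. Moreover, if such a $\theta_\omega$ is nonzero at $x$ or $y$, it vanishes at all other jumps. On the finitely many coarser scales, all terms are Lipschitz in $y$. Hence

$$\mathrm R(u_y)-\mathrm R(u_\star)\le\frac{|a|}2\big(F(y)-F(x)-\Gamma\big)+C|x-y|, \tag{IV.5}$$

where

$$\Gamma=\sum_{|\omega|\ge J_1}w^{|\omega|}\big(|\theta_\omega(x)|+|\theta_\omega(y)|-|\theta_\omega(x)+\theta_\omega(y)|\big)\ge0.$$

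*Case 1: $F$ is not Lipschitz.* Put $L_0=\|g'\|_\infty/(2w-1)$. By continuity there are $t$, $c>0$ and an open interval $O$ with

$$F(s+t)-F(s)\le-L_0|t|-c\qquad(s\in O).$$

The function $F-w^jF(2^j\cdot)=\sum_{i<j}w^ig(2^i\cdot)$ has Lipschitz constant at most $L_0(2w)^j$. So $F(y)-F(x)\le-cw^j$ whenever $2^jx\in O+\mathbb Z$ and $y=x+t2^{-j}$. Since $|x-y|=o(w^j)$, the claim follows from (IV.5).

*Case 2: $F$ is Lipschitz.* We first show that some $\theta^\ell$ changes sign. Otherwise $g+g(\cdot+1/2)$ is constant by Item 2 of Assumption II.1, so $g$ has no nonzero even frequency. The partition property fails, so $g$ is not constant, and $\hat g(k)\ne0$ for some odd $k$. Then $\hat F(2^jk)=w^j\hat g(k)$ is not $O(2^{-j})$. This is impossible for a Lipschitz function.

Hence there are $\ell$, $t$, $c>0$ and an open interval $O$ with $\theta^\ell(s)>c$ and $\theta^\ell(s+t)<-c$ for $s\in O$. Let $j$ be large with $2^jx\in O+\mathbb Z$. Some $\omega$ with $|\omega|=j$ then has $\theta_\omega(x)>c$ and $\theta_\omega(y)<-c$. So $\Gamma\ge2cw^j$, while the other terms on the right of (IV.5) are $O(2^{-j})$. ■

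We now verify (IV.3) with $\gamma=4$. Since $x$ is normal, the integers $j$ with $2^jx\in O+\mathbb Z$ have a positive density. For all large $n$, one of them therefore satisfies

$$n^{3.2}\le2^j\le n^{3.6}.$$

Let $y$ be the corresponding point. Suppose that $u$ and $\eta$ satisfy the premise of (IV.3), but $\|u-u_\star\|<n^{-4}$. Choose $J$ with $2^J$ comparable to $n^4$. By (II.3),

$$\mathrm R(u_\star)\le\mathrm R(u)+C2^{J/2}\|u-u_\star\|+\mathrm R_J(u_\star)\le\mathrm R(u)+Cn^{-2}.$$

By (IV.2) with $m=1$, we have $\|\eta\|\le Cn$ and $\|\mathbf P_n\eta\|_\infty\le Cn^{3/2}$. Using (II.2) and (IV.4), we find

$$\begin{aligned}\mathrm R(u)&=\langle\eta,u_y\rangle+\langle\eta,u-u_\star\rangle+\langle\eta,u_\star-u_y\rangle\\&\le\mathrm R(u_y)+Cn^{-3}+Cn^{3/2}2^{-j}+Cw^j/n.\end{aligned}$$

Since $n^{-1.8}\le w^j\le n^{-1.6}$, the two estimates give $\mathrm R(u_\star)\le\mathrm R(u_y)+Cn^{-0.1}w^j$. For large $n$ this contradicts Lemma IV.6. Lemma IV.5 completes the proof. ■

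### D. Proof of Theorem IV.3

We show that all reconstructions lie in a subspace of small dimension that does not depend on the signal. Such a subspace can be close to only a few translates of a step function.

Let $n\ge2\sqrt b$, and let $\eta\in\partial\mathrm S(u)$ satisfy $\|\eta-\mathbf P_n\eta\|\le1/n$. Write $u=\sum_\nu\xi_\nu\zeta_\nu$ with $\|\xi\|_1=\mathrm S(u)$. By (II.2), $|\langle\eta,\zeta_\nu\rangle|\le1$ for all $\nu$, with equality whenever $\xi_\nu\ne0$. For such $\nu$, (IV.2) and $\|\zeta_\nu\|\le\sqrt b$ give

$$1\le Cn^m\|\mathbf P_n\zeta_\nu\|+\tfrac12.$$

So, for a fixed $c>0$, the element $u$ belongs to

$$Y_n=\operatorname{Span}\{\zeta_\nu:\|\mathbf P_n\zeta_\nu\|\ge cn^{-m}\}.$$

Applying the Bessel bound to an orthonormal basis of $\mathcal T_n\cap\mathcal U$ gives $\sum_\nu\|\mathbf P_n\zeta_\nu\|^2\le2nb$. Hence

$$\dim Y_n\le Cn^{2m+1}. \tag{IV.6}$$

**Lemma IV.7.** *For every finite dimensional subspace $Y\subset\mathcal U$ and every $\rho>0$, the set*

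$$G=\{x\in\mathbb T:\operatorname{dist}(u_\star(\cdot-x),Y)<\rho\}$$

*has measure at most $C(1+\dim Y)\rho^2$.*

*Proof:* Put $t=16\rho^2/\sum_ia_i^2$. In an arc of length $\Delta_0/2$, let $y_0<\dots<y_k$ be points of $G$ with gaps at least $t$. The differences $u_\star(\cdot-y_l)-u_\star(\cdot-y_{l-1})$ are supported in the essentially disjoint sets $X+[y_{l-1},y_l]$. Their squared norms are $(y_l-y_{l-1})\sum_ia_i^2\ge16\rho^2$, and their distances to $Y$ are at most $2\rho$.

After normalization they are $k$ orthonormal vectors whose projections onto $Y$ have squared norm at least $3/4$. So $k\le\frac43\dim Y$. A maximal choice of the points shows that $G$ has measure at most $2t(1+\frac43\dim Y)$ within the arc. Finitely many such arcs cover $\mathbb T$. ■

Take $\gamma=m+2$. By (IV.6) and Lemma IV.7, the set of $x$ with $\operatorname{dist}(u_\star(\cdot-x),Y_n)<n^{-\gamma}$ has measure $O(n^{-3})$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of these sets. For such $x$, the translate $u_\star(\cdot-x)$ satisfies (IV.3) for all large $n$, and Lemma IV.5 applies. ■

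## V. Conclusion

For step functions, both expectations behind [1] hold in a strong form. A suitable redundant frame, used as an analysis prior, gives exact off-the-grid recovery and a Hölder rate under Gaussian blur. Bases and synthesis frames that represent smooth functions summably give at best a logarithmic rate. Among the wavelet frames of Assumption II.1, the advantage occurs exactly when the partition property holds. In particular, one nonzero generator with two vanishing moments destroys it, because its primitive changes sign.

The results are one-dimensional, and the constant $C_0$ has not been optimized. Two natural next questions are which frames play the same role for splines of higher degree, and whether the partition property has a counterpart for curved edges in images.
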